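# Experience and Oscillations in a Congested Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuum of agents choose between a safe arm and one congested risky arm, at which they learn their types and become experienced. Time is discrete, agents are born and retire, and the choice of the safe arm is final. We ask when congestion settles down. If an agent's weight in the competition for prizes is never expected to grow faster than agents retire, the equilibrium return to the arm converges. This holds for every discount factor, information structure and initial population. In particular, learning one's type cannot by itself sustain oscillations.

For memoryless experience with a finite premium, the condition is also necessary for convergence in all such markets. When retirement is slow, an arbitrarily small premium can support any given periodic path of returns as a stable equilibrium, for suitable tastes and congestion. Under bounds on the arrival rate of experience, oscillations persist only if experienced agents keep abandoning the arm.

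## 1 Introduction

People who try a profession or a research field learn whether it suits them, get better at it, and crowd each other. A cohort that enters in a good year becomes strong competition some years later, and part of it then leaves disappointed. Can such waves go on forever when everybody foresees them?

Safronov (2014) brought experimentation, experience and congestion into one bandit model, and raised the possibility that congestion oscillates. He ruled it out for two symmetric arms without private types (his Lemma 3 and Theorem 3). His argument uses a closed population, in which experience only accumulates. He also identified the obstacle to a general analysis: under congestion, payoffs depend on calendar time, so agents do not follow the Gittins index rule.

This paper answers the question for a market with private types and population turnover. As in Section 4.3 of his paper, one arm is congested and the other is safe. Unlike him, we make the move to the safe arm irreversible. An agent's prize income is her *weight* times a market *rate*, and the rate falls with the total weight at the arm. There are four results.

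1. If an agent's weight, adjusted for survival, is a supermartingale, then the rate converges. No patience or smoothness is required, and both entry and exit may respond to the whole future path.
2. The condition is sharp. Let agents survive with probability $s$, become experienced with probability $\mu$ per pull, and then have their weight multiplied by a finite $m$. Convergence is guaranteed exactly when $s(1+\mu(m-1))\le 1$.
3. Fix any $m>1$, apart from at most one exceptional value. For $s$ near 1, any given periodic path is a stable equilibrium of some such market.
4. Under bounds on $\mu$, a market that fails to converge must keep losing experienced agents. This is the abandonment of experience that arises in what Safronov calls the unfortunate case.

The main step is an inequality for a single agent who faces an arbitrary path of rates. She departs from the index rule, but the *undiscounted* sum of her departures has a definite direction, however impatient she is.

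**Literature Review.** The single-agent side of Safronov (2014) is developed in Safronov (2016). The index is due to Gittins and Jones (1974). We use its running extremum, as do Mandelbaum (1986) and Weber (1992).

The market is related to the entry and exit models of Jovanovic (1982) and Hopenhayn (1992); Shanker and Stachurski (2026) give a recent treatment of stationary equilibria. It is also a mean field game of optimal stopping (Bertucci 2018; Bouveret, Dumitrescu and Tankov 2020). General convergence theorems, such as those of Scheinkman (1976) and Cirant and Porretta (2021), assume little or no discounting. Without patience, concave problems can have essentially arbitrary dynamics (Boldrin and Montrucchio 1986). We know of no earlier global convergence theorem that allows endogenous exit, arbitrary information and any discount factor.

That age profiles of output can generate cycles is known from capital theory (Benhabib and Rustichini 1991; Mitra, Ray and Roy 1991). Our examples use this mechanism, with a profile that results from optimal experimentation. The treatment of market clearing uses an inequality from control theory (Zames and Falb 1968; Willems and Brockett 1968). The comparison with constant rates through positive parts is in the spirit of Kruzhkov (1970).

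Section 2 sets out the model, and Section 3 proves the single-agent inequality. Parts 4.1 to 4.4 contain the four results. Section 5 concludes, and the remaining proofs are in the appendix.

## 2 Model

### 2.1 Model for a single agent

Dates are $t=0,1,\dots$. An agent survives to the next date with probability $s\in(0,1)$ and has discount factor $b\in(0,1)$. Write $\beta=bs$. At each date, starting at birth, she either pulls the risky arm or takes the safe arm forever. Payoffs are measured relative to the safe arm.

Her state $z$ lies in a measurable space and records everything she knows about herself. A pull at date $t$ pays
$$Y(z)w_t-c(z)$$
and moves the state according to a Markov kernel $\Pi$. Here $Y\ge0$ is her weight and $w_t\in[0,\bar w]$ is the rate. The cost $c$, of either sign, is her safe payoff less her expected taste for the risky arm.

We assume that $Y+|c|\le\bar Y$ and $s\Pi\bar Y\le\delta\bar Y$ for some finite measurable function $\bar Y$ and some $\delta<1$. This holds if $Y$ and $c$ are bounded. The value $V_t$ of pulling is then the unique solution, bounded by a multiple of $\bar Y$, of
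$$V_t=Yw_t-c+\beta\Pi U_{t+1},\qquad U_t=V_t^+. \tag{1}$$
An *optimal rule* pulls with a probability $\pi_t(z)$ that equals 1 if $V_t(z)>0$ and 0 if $V_t(z)<0$.

The leading case will be called the *experience model*. The agent receives arbitrary signals about her productivity and her taste. Her expected productivity $X\ge0$ is a martingale. After each pull, an inexperienced agent becomes permanently experienced with probability $\mu\in(0,1)$, independently of the signals. She knows her *talent* $\mu$ and observes this event. Her weight is $X/m$ before it and $X$ after it, where $m\in[1,\infty]$ is the experience premium.

### 2.2 Model for a continuum of agents

At each date $t\ge1$ a cohort is born, with states described by a finite measure $\nu$. The population at date 0 is an arbitrary finite measure $\nu_0$. Both integrate $\bar Y$. Let $\nu_t$ describe the agents who face a choice at date $t$, and let $n_t=\pi_t\nu_t$ describe those who pull. Then
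$$\nu_{t+1}=\nu+s\,n_t\Pi,\qquad L_t=\int Y\,dn_t .$$
We call $L_t$ the *load*. Congestion is a continuous nonincreasing function $P:[0,\infty)\to[0,\bar w]$.

**Definition 1** *An equilibrium is a path of rates and an optimal rule such that $w_t=P(L_t)$ for all $t$.*

For example, take $X\equiv1$, $m=\infty$ and $P(L)=\min\{1,\alpha/L\}$. This is Safronov's priority rule whenever experienced agents fill the capacity $\alpha$. His unknown type is the value of the prize, whereas ours is a productivity or an additive taste.

**Proposition 1** *An equilibrium exists, and its path of rates is unique.*

The proof, in the appendix, follows Lucas and Prescott (1971) and Lasry and Lions (2007).

## 3 The single agent case

Let $V^\ell,U^\ell$ solve (1) for the constant rate $\ell$. The function $V^\ell(z)$ is continuous in $\ell$, and $V^{\ell'}-V^\ell\ge(\ell'-\ell)Y$ for $\ell'\ge\ell$. The Gittins index, expressed as a reservation rate, is
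$$\lambda(z)=\min\{\ell\in[0,\bar w]:V^\ell(z)\ge0\},\qquad \min\emptyset=\infty .$$
Let $z_0,z_1,\dots$ be the states of an agent who never stops, and put $\Lambda_a=\max_{i\le a}\lambda(z_i)$. At a constant rate $\ell$, it is optimal to pull at age $a$ if and only if $\Lambda_a\le\ell$.

The key assumption is that, for some $\kappa\in(0,1]$,
$$s\,\Pi Y\le\kappa Y. \tag{2}$$
In the experience model with common $\mu$ and finite $m$, one can take $\kappa=s(1+\mu(m-1))$ if this number is at most 1. Without experience, $\kappa=s$.

Put $\rho=b\kappa$. Given any path of rates, define the *forecast*
$$x_t=(1-\rho)\sum_{j\ge0}\rho^jw_{t+j}=(1-\rho)w_t+\rho x_{t+1}.$$
For $i\in[0,1]$ define
$$N(y,i)=y^+-iy .$$
As a function of $y$, it is nonnegative, subadditive, positively homogeneous and 1-Lipschitz. The number $N(x-\Lambda_a,i)$ measures how badly pulling with probability $i$ fits the index rule for the rate $x$.

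**Lemma 1** *Assume (2). Let $\omega_t>0$ be bounded, with $\omega_{t+1}\ge b\omega_t$. An agent faces a choice in state $z_0$ at date $j$ and follows an optimal rule. Put $I_a=\prod_{i\le a}\pi_{j+i}(z_i)$. Then, writing $t=j+a$,*
$$E\sum_{a\ge0}s^aY(z_a)\,1\{\Lambda_a<\infty\}\Big[\omega_tN(x_t-\Lambda_a,I_a)-\kappa\omega_{t+1}N(x_{t+1}-\Lambda_a,I_a)\Big]\le0. \tag{3}$$

For $\kappa=1$ and $\omega\equiv1$, the lemma says that over her life the agent's behavior fits the current forecast at least as well as the next one. Ages are weighted by $s^a$, as in the population, and not by $\beta^a$, as in her objective.

**Proof.** For $\ell\in[0,\bar w]$ put $\Delta_t=(1-\rho)(U_t-U^\ell)$ and
$$M_t(z,\ell,i)=N\big(Y(x_t-\ell)-\Delta_t,\,i\big)-N\big(Y(x_t-\ell),\,i\big),$$
with all functions evaluated at $z$. Put $M_t(z,\infty,i)=0$. With $y=Y(x_t-\ell)$,
$$M_t=i\Delta_t+(y-\Delta_t)^+-y^+. \tag{4}$$

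*Step 1: replacing $\ell$ by $\max\{\ell,\lambda(z)\}$ does not lower $M_t$.* Let $\ell<\lambda(z)$. If $\lambda(z)=\infty$, then $U_t(z)=U^\ell(z)=0$, and $M_t$ is zero before and after the replacement. Otherwise $U^\ell(z)=U^{\lambda(z)}(z)=0$. Then $\Delta_t$ is nonnegative and unchanged, while $y$ weakly falls. For $\Delta_t\ge0$, expression (4) is nonincreasing in $y$.

*Step 2: one pull.* Let $\lambda(z)\le\ell\le\bar w$, so that $U^\ell(z)=V^\ell(z)\ge0$. Put $i'=i\pi_t(z)$. By (1) and the definition of $x_t$,
$$(1-\rho)(V_t-V^\ell)=y-b\zeta,\qquad\text{where }\ \zeta=\kappa Y(x_{t+1}-\ell)-s\Pi\Delta_{t+1}.$$
Optimality gives $iU_t=i'V_t$, and $iU^\ell\ge i'V^\ell$. Hence $i\Delta_t\le i'(y-b\zeta)$. Since $U_t\ge V_t$, also $y-\Delta_t\le b\zeta$. Substituting both in (4),
$$M_t(z,\ell,i)\le bN(\zeta,i')-YN(x_t-\ell,i').$$
Now write
$$\zeta=(\kappa Y-s\Pi Y)(x_{t+1}-\ell)+s\Pi\big[Y(x_{t+1}-\ell)-\Delta_{t+1}\big].$$
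The first coefficient is nonnegative by (2). Subadditivity, homogeneity and Jensen's inequality give
$$N(\zeta,i')\le\kappa YN(x_{t+1}-\ell,i')+s\Pi M_{t+1}(\cdot,\ell,i').$$
Because $N\ge0$, we have $b\omega_tN(\zeta,i')\le\omega_{t+1}N(\zeta,i')$. This is where the discount factor drops out. Therefore
$$\omega_tM_t(z,\ell,i)+Y\big[\omega_tN(x_t-\ell,i')-\kappa\omega_{t+1}N(x_{t+1}-\ell,i')\big]\le s\omega_{t+1}\Pi M_{t+1}(\cdot,\ell,i').$$

*Step 3: iteration.* Put $\Lambda_{-1}=0$, $I_{-1}=1$ and
$$W_a=s^a\omega_{j+a}M_{j+a}(z_a,\Lambda_{a-1},I_{a-1}).$$
By Steps 1 and 2, the $a$-th term of (3) has expectation at most $EW_{a+1}-EW_a$. We have $W_0\ge0$, since $N(Yx_j,1)=0$. Also $E|W_a|=O(\delta^a)$, since $|M_t|\le|\Delta_t|$ is bounded by a multiple of $\bar Y$. Summing over $a$ proves (3). ■

## 4 Continuum of agents

### 4.1 Convergence

At a constant rate $\ell$, the index rule produces the long-run load
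$$S(\ell)=\sum_{a\ge0}s^aE_\nu\big[Y(z_a)1\{\Lambda_a\le\ell\}\big].$$
Define $S^-(\ell)$ in the same way with a strict inequality. The *supply curve* consists of the pairs $(\ell,L)$ with $\ell\in[0,\bar w]$ and $S^-(\ell)\le L\le S(\ell)$. It is a connected nondecreasing curve. So it contains a pair $(w^*,L^*)$ with $w^*=P(L^*)$, and the *stationary rate* $w^*$ is unique.

**Theorem 1** *Assume (2). For every discount factor $b$, every $P$ and every initial population:*

1. *the equilibrium rate $w_t$ converges to $w^*$;*
2. *if $\kappa<1$ and $P$ is Lipschitz, then $|w_t-w^*|=O(q^t)$ for every $q>\sqrt\kappa$.*

By Lemma 1, agents are on average present in excess when the forecast is about to fall, that is, when the current rate is above the forecast. Congestion says the opposite: the rate is high only when the load is low. Both can hold in the long run only if the rate stops moving.

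The proof starts by adding Lemma 1 over cohorts. This step does not use market clearing.

**Lemma 2** *Assume (2). Take any path of rates, the loads $L_t$ of an optimal rule, and any pair $(\ell,L)$ on the supply curve. Let $\gamma=1$ or $1<\gamma<1/\kappa$. Put $\omega_t=\gamma^t$ for $t\le T$ and $\omega_t=\gamma^Tb^{t-T}$ for $t\ge T$. Then, for a constant $C$ independent of $T$,*
$$\sum_{t\ge0}(L-L_t)\big[\omega_t(x_t-\ell)-\kappa\omega_{t+1}(x_{t+1}-\ell)\big]\le C. \tag{5}$$

**Proof.** Treat the initial population as a cohort born at date 0. Let $\langle f\rangle_t$ be the sum, over cohorts born by date $t$, of
$$s^aE\big[Y(z_a)1\{\Lambda_a<\infty\}f(\Lambda_a,I_a)\big],$$
where $a$ is the cohort's age. Since $I_a=0$ when $\Lambda_a=\infty$, we have $\langle I\rangle_t=L_t$. For $y\in[0,\bar w]$, the number $\langle1\{\Lambda\le y\}\rangle_t$ differs from $S(y)$ by at most
$$r_t=s^tE_{\nu_0}Y(z_t)+\sum_{a\ge t}s^aE_\nu Y(z_a).$$
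This is $O(\delta^t)$, and also $O(\kappa^t)$ if $\kappa<1$. So $\sum\gamma^tr_t<\infty$.

The derivative of $N(x-\Lambda,I)$ in $x$ is $1\{\Lambda\le x\}-I$ almost everywhere. Hence, up to an error of at most $\bar wr_t$,
$$\langle N(x-\Lambda,I)\rangle_t=\langle N(\ell-\Lambda,I)\rangle_t+\Gamma(x)+(L-L_t)(x-\ell),$$
where $\Gamma(x)=\int_\ell^x(S(y)-L)\,dy\ge0$.

Add (3) over cohorts and substitute this expression. All sums converge absolutely. The first term contributes
$$\sum_t(\omega_t-\kappa\omega_{t+1})\langle N(\ell-\Lambda,I)\rangle_t\ge0.$$
The second contributes $\Gamma(x_0)+(1-\kappa)\sum_{t\ge1}\omega_t\Gamma(x_t)\ge0$. The third gives the left side of (5). So (5) holds with $C=2\bar w\sum\gamma^tr_t$. ■

**Proof of Theorem 1.** *Step 1: market clearing.* Choose $\bar L$ above $L^*$ and all the $L_t$. Put $\eta_t=L^*-L_t$ and
$$G(w)=\max_{0\le L\le\bar L}\int_{L^*}^L(P(y)-w)\,dy .$$
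The function $G$ is convex and nonnegative, and $G(w^*)=0$. For $w$ in the interval $P([0,\bar L])$, the maximizers are exactly the solutions of $P(L)=w$. So
$$\eta_t(w_t-w)\ge G(w_t)-G(w)\quad\text{for all }w. \tag{6}$$
Moreover, $G$ is strictly convex on this interval. If it were affine on a subinterval, a maximizer at the midpoint would be a maximizer at both ends. The interval contains all $w_t$ and $x_t$.

*Step 2: a summable quantity.* Apply Lemma 2 to $(w^*,L^*)$. Using $x_t=(1-\rho)w_t+\rho x_{t+1}$, the bracket in (5) equals
$$\gamma^t\big[(1-\kappa\gamma)(w_t-w^*)+\theta(x_t-x_{t+1})\big]\quad\text{for }t<T,$$
where $\theta=\kappa(\gamma-b)/(1-\rho)\in(0,1]$. For $t\ge T$ it equals $\gamma^Tb^{t-T}(1-\rho)(w_t-w^*)$.

By (6), $b\ge\rho$ and Jensen's inequality, the dates $t\ge T$ contribute at least
$$\gamma^T(1-\rho)\sum_{j\ge0}\rho^jG(w_{T+j})\ge\gamma^TG(x_T).$$
Put $J_t=(1-\rho)G(w_t)+\rho G(x_{t+1})-G(x_t)\ge0$. By (6),
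$$\eta_t(x_t-x_{t+1})=(1-\rho)\eta_t(w_t-x_{t+1})\ge G(x_t)-G(x_{t+1})+J_t .$$
Since $G\ge0$ and $\gamma\ge1$,
$$\sum_{t<T}\theta\gamma^t\big(G(x_t)-G(x_{t+1})\big)\ge-\gamma^TG(x_T).$$
Adding these bounds and letting $T\to\infty$ gives
$$\sum_{t\ge0}\gamma^t\big[(1-\kappa\gamma)\,\eta_t(w_t-w^*)+\theta J_t\big]\le C. \tag{7}$$
Every term is nonnegative. If $P$ has Lipschitz constant $K>0$, then $\eta_t(w_t-w^*)\ge(w_t-w^*)^2/K$. As $\gamma<1/\kappa$ is arbitrary, part 2 follows.

*Step 3: the limit.* With $\gamma=1$, (7) gives $J_t\to0$. Strict convexity on a compact interval gives $w_t-x_{t+1}\to0$. Hence $x_t-x_{t+1}\to0$ and $w_{t+1}-w_t\to0$.

Take a subsequence along which $(w_t,L_t)\to(\ell,L)$. Then $\ell=P(L)$. By (2),
$$|V_t-V^\ell|\le Y\sum_{j\ge0}\rho^j|w_{t+j}-\ell| .$$
So $V_{t-k}\to V^\ell$ pointwise along the subsequence, for each fixed $k$.

Consider the cohort of a fixed age $a$ at date $t$. If $\Lambda_a>\ell$, then $V^\ell(z_i)<0$ for some $i\le a$, so $I_a\to0$. If $\Lambda_a<\ell$ and $Y(z_a)>0$, then by (2) all earlier weights are almost surely positive. In that case
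$$V^\ell(z_i)\ge(\ell-\lambda(z_i))Y(z_i)>0\quad\text{for all }i\le a,$$
so $I_a\to1$. The load of the initial population vanishes, and dominated convergence gives $S^-(\ell)\le L\le S(\ell)$. Thus $\ell=w^*$. ■

Two comments are in order. First, (2) places no restriction on $c$. Experience of any size and form is harmless if it raises an agent's payoff without raising her weight.

Second, let $Y$ be a firm's output, $c$ a bounded cost and $P$ inverse demand. Under Gibrat's law, $\Pi Y=gY$ for a constant $g$. If $sg<1$, Theorem 1 gives global convergence of the price in an entry and exit model with a constant flow of potential entrants.

### 4.2 The threshold

A *stable cycle* is a nonconstant periodic equilibrium path of rates, to which the equilibrium path converges from every sufficiently close initial population. All our examples have finitely many states.

**Theorem 2** *Fix $b$, $s$ and a strictly decreasing $P$.*

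1. *Consider the experience model with common $\mu$ and finite $m$. The rate converges for all signals, costs and populations if and only if $s(1+\mu(m-1))\le1$. Otherwise there is a stable cycle of period 2, with ex ante identical agents who learn a fixed taste.*
2. *Let the state space be finite. Suppose newborn agents can reach a state $z^\circ$ with $s\Pi Y(z^\circ)>Y(z^\circ)>0$. Then there is a stable cycle of period 2 for some costs that depend on the state, the age and a coin toss.*

When (2) fails, a cohort weighs more tomorrow than today. An agent who discounts may still care more about today's rate. She then enters when the rate is high, and depresses it at the next date.

The examples rest on two lemmas, proved in the appendix.

**Lemma 3** *Let the state space be finite and $w$ be nonconstant and periodic, with $V_t(z)\ne0$ for all $t,z$. If the periodic population generated by the optimal rule has $P(L_t)=w_t$, then $w$ is a stable cycle.*

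The second lemma concerns the experience model with $X\equiv1$. The agent's taste is $\Theta/\varepsilon$ with probability $\varepsilon\in(0,1)$ and 0 otherwise, and her safe payoff is $u$. Her only signal is a *review*, which reveals the taste after $R\ge1$ pulls. The bounded random variable $R$ is independent of everything else and is not known in advance. Put
$$h_a=1-(1-1/m)(1-\mu)^a,\qquad f_a=h_a\big[\varepsilon+(1-\varepsilon)\Pr(R>a)\big]. \tag{8}$$
Thus $f_a$ is the expected weight at age $a$ of a surviving entrant who leaves exactly after bad news.

**Lemma 4** *Suppose $E[\beta^{R-a}\mid R>a]>E\beta^R$ whenever $a\ge1$ and $\Pr(R>a)>0$. For every $k$ there are $\Theta,u$ such that the following holds for all paths of rates. An agent who has entered strictly prefers to leave after bad news and to stay otherwise. The value of entering at date $t$ is $\sum_a\beta^af_aw_{t+a}-k$.*

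**Proof of Theorem 2.** 1. Sufficiency is Theorem 1. If the inequality fails, then $sh_1>h_0>0$, so there is $q\in(0,1)$ with $sqh_1>h_0>\beta qh_1$. Let $R=2$ with probability $q$ and $R=1$ otherwise. Lemma 4 applies. For small $\varepsilon$,
$$\sum_a(-s)^af_a<0<\sum_a(-\beta)^af_a .$$
Let agents enter at even dates only. By the first inequality the load is lower at even dates, so the rate is higher there. By the second, $\sum_a\beta^af_aw_{t+a}$ is then higher at even dates. Choose $k$ strictly between its two values and apply Lemma 3.

2. Let $z^\circ$ be reached with positive probability at age $a^\circ$. Choose $q\in(0,1)$ with
$$sq\,\Pi Y(z^\circ)>Y(z^\circ)>\beta q\,\Pi Y(z^\circ).$$
Set $c=-1$ before age $a^\circ$, and $c=k$ at age $a^\circ$ in state $z^\circ$. At age $a^\circ+1$, set $c=-1$ with probability $q$. In all other cases make the cost prohibitive. Ages below $a^\circ$ then contribute a constant load. The argument of part 1 applies to the choice at $(a^\circ,z^\circ)$, with the profile $(Y(z^\circ),\,q\Pi Y(z^\circ),\,0,\dots)$. ■

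The cycle in part 1 does not depend on irreversibility. Suppose agents may switch freely, with the state frozen at the safe arm. For large $\Theta$, an entrant without bad news does not pause, because a pause delays a large payoff. Agents born at odd dates wait one date and then enter. This multiplies both loads by $1+s$, and the proof is otherwise unchanged.

Theorem 1 does depend on there being one congested arm. Take two risky arms with the same strictly decreasing $P$, unit weights, and no moves between them. Half of the agents have costs that would keep them at arm 1 for life, and at arm 2 for two dates with probability $q$ and one date otherwise. The other half are symmetric. Let $1/(1+s)<q<1/(1+\beta)$.

Suppose newborn agents choose the short stay at even dates and the lifelong stay at odd dates. Both loads are then lower at even dates, since $1-qs<1/(1+s)$. The short stay is then relatively more attractive at even dates, since $1-q\beta>1/(1+\beta)$. Suitable costs of the first pull make this an equilibrium.

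### 4.3 Arbitrary oscillations

**Theorem 3** *Fix $b$, $\mu$ and $m\in(1,\infty]$ with $b(\mu m-1)\ne1$. Let $w$ be any nonconstant periodic sequence of positive numbers. For every $s$ close enough to 1, $w$ is a stable cycle of an experience model with these parameters, for a suitable $P$. The model has $X\equiv1$ and finitely many kinds of agents, who learn a fixed taste at a review.*

The proof is in the appendix. Without experience, a cohort's whole weight arrives at the date of entry. With experience, some of it arrives at every phase of the cycle. A late review can be timed so that departures cancel these arrivals phase by phase. A small change in its timing then pushes the load in the required direction. Entrants barely react to the change, because the review is far away.

### 4.4 Extension: experienced agents who stay

In the cycles built with reviews, agents become experienced, receive bad news, and leave. The next result gives conditions under which such departures are indispensable. It covers weights that grow too fast for (2).

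**Theorem 4** *In the experience model, assume one of the following:*

*(a) $\mu$ and $m<\infty$ are common to all agents, and $1-b\le\mu\le1/m$;*

*(b) $m=\infty$, and talents may differ but are all at least $1-b$.*

*If in equilibrium no experienced agent moves to the safe arm after some date, then the rate converges.*

The bound $\mu\ge1-b$ says that talent is at least the rate of time preference. The bound $\mu\le1/m$ holds when periods are short. The last hypothesis holds automatically if $c<0$ for experienced agents. The signals and exits of inexperienced agents are unrestricted.

The proof, in the appendix, applies Lemma 2 to the inexperienced agents, crediting each pull with the value of the experience it may create.

## 5 Conclusion

With one congested arm and irreversible exit, experimentation alone cannot keep a market oscillating, whatever agents learn and however impatient they are. Experience can, once it raises an agent's share of the prizes faster than agents retire. Persistent booms and busts in a profession therefore need not indicate faulty expectations or outside shocks.

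Two questions remain. We have not settled convergence under (2) when agents can wait and return, as they can in Safronov's model. We also have not determined whether the bounds on talent in Theorem 4 are the best possible.

## 7 Appendix

### Proof of Proposition 1

Call a sequence of measures $n$ feasible if $n_0\le\nu_0$ and $n_{t+1}\le\nu+s\,n_t\Pi$. Its total payoff is
$$Q(n,w)=\sum_tb^t\int(Yw_t-c)\,dn_t .$$
By (1),
$$Q(n,w)=\int U_0\,d\nu_0+\sum_{t\ge1}b^t\int U_t\,d\nu-\sum_{t\ge0}b^t\Big(\int U_t\,d\nu_t-\int V_t\,dn_t\Big).$$
So $n$ maximizes $Q(\cdot,w)$ if and only if an optimal rule generates it.

Identify $n_t$ with its density with respect to the population that results when nobody stops. The feasible set is convex, and compact in the product of the weak\* topologies. The function
$$\sum_tb^t\Big(\int_0^{L_t}P(y)\,dy-\int c\,dn_t\Big)$$
is continuous on it. By the first-order condition, a maximizer also maximizes $Q(\cdot,w)$ at its own rates $w_t=P(L_t)$. It is therefore an equilibrium.

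For two equilibria, adding the two optimality inequalities gives $\sum_tb^t(w_t-w_t')(L_t-L_t')\ge0$. Each term is nonpositive, so each is zero, and $w=w'$. ■

### Proof of Lemma 3

Use the same rule from a perturbed initial population. The load at date $t$ changes by at most $s^t\max Y$ times the total variation norm of the perturbation. The resulting rates are thus uniformly close to $w$ and converge to it. The numbers $V_t(z)$ take finitely many values, all nonzero, so a small perturbation leaves their signs unchanged. The rule remains optimal, and by Proposition 1 these are the equilibrium rates. ■

### Proof of Lemma 4

Consider the plan of leaving exactly after bad news. At an age $a$ before the review, its expected discounted number of pulls is
$$D_a=\frac{1-(1-\varepsilon)E[\beta^{R-a}\mid R>a]}{1-\beta}.$$
Its payoff apart from prizes is $\Theta/(1-\beta)-uD_a$. By assumption $D_a<D_0$ for $a\ge1$, and clearly $(1-\beta)D_0>\varepsilon$.

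Set $u=\big(\Theta/(1-\beta)+k\big)/D_0$ and let $\Theta\to\infty$. The payoff apart from prizes is $-k$ at age 0, and tends to $+\infty$ at each later age before the review. The flow $\Theta/\varepsilon-u$ after good news tends to $+\infty$, and the flow $-u$ after bad news tends to $-\infty$. Prize income is bounded. So for large $\Theta$ the plan is strictly optimal after entry, and the value of entry is as stated. ■

### Proof of Theorem 3

Let $w$ have period $p$, and write $(\nabla w)_t=w_t-w_{t-1}$. Put
$$v_t=\sum_{a\ge0}b^ah_aw_{t+a},\qquad d_t=v_t-\min v .$$
The number $d_t$ will be the mass of entrants at date $t$. By (8),
$$\sum_ah_ay^a=\frac{1/m+(\mu-1/m)y}{(1-y)(1-(1-\mu)y)} .$$
This has no zero with $|y|=b$, since $b(\mu m-1)\ne1$. So the circulant map $w\mapsto v$ is invertible. Let $\mathcal W$ be the span of the differences between shifts of $d$. It follows that $\nabla w\in\mathcal W$.

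*The load.* Let $A$ be a positive multiple of $p$, and let $\varphi$ be a probability vector on $\{0,\dots,p-1\}$. Let $R=A+j$ with probability $\varphi_j$. The hypothesis of Lemma 4 holds: for $a<A$ the conditioning is void, and for $a\ge A$ we have $R-a<A$.

Entry $d$ produces the load $L_t=\sum_as^af_ad_{t-a}$. The map $\varphi\mapsto\nabla L$ is affine, with values in $\mathcal W$. Put $h_{-1}=0$. As $\varepsilon\to0$ and then $s\to1$,
$$(\nabla L)_t\to\sum_{a\ge0}\big[(h_a-h_{a-1})\Pr(R>a)-h_{a-1}\Pr(R=a)\big]d_{t-a}.$$
As $A\to\infty$, this tends to
$$\sum_{j=0}^{p-1}(e_j-\varphi_j)d_{t-j},\qquad e_j=\sum_{a\equiv j\ (\mathrm{mod}\ p)}(h_a-h_{a-1}). \tag{9}$$
All limits are uniform in $\varphi$.

Since $m>1$ and $0<\mu<1$, $e$ is a strictly positive probability vector. So (9) maps the probability vectors onto a neighborhood of 0 in $\mathcal W$. Every sufficiently close affine map does the same. Take $A$ large, then any $s$ close enough to 1, then $\varepsilon$ small. Some $\varphi$ then gives $\nabla L=-\sigma\nabla w$ with $\sigma>0$. That is, $L_t=L^\circ-\sigma w_t$ for a constant $L^\circ$. Let $P(L)$ be $(L^\circ-L)/\sigma$, truncated to $[0,\max w]$. Then $P(L_t)=w_t$.

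*Entry.* For each pair of consecutive distinct values of $v$, create one kind of agent. Its mass is the gap between the two values, and its threshold $k$ in Lemma 4 is their midpoint. For $A$ large and $s$ near 1, the sum $\sum_a\beta^af_aw_{t+a}$ is arbitrarily close to $v_t$, uniformly in $\varphi$ and $\varepsilon$. So all entry decisions are strict, and the mass that enters at date $t$ is exactly $d_t$. Lemma 3 completes the proof. ■

### Proof of Theorem 4

Restart time at a date after which no experienced agent leaves. Let $F$ be the forward shift, $(Fw)_t=w_{t+1}$, and put
$$H(y)=\frac1{\mu m}+\frac y{1-y}.$$
In both cases $H$ is common to all agents.

*Step 1: the inexperienced agents.* Define an auxiliary model on the inexperienced states. An agent who becomes experienced moves to an absorbing state with zero weight and cost. In the other states the weight is $\mu X$. The cost is $c$ plus the expected discounted lifetime cost incurred if the current pull makes her experienced. The rates are $H(\beta F)w$, which lie in $[0,H(\beta)\bar w]$.

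A multiple of $\bar Y$, set to zero at the absorbing state, satisfies the standing assumption. Condition (2) holds with $\kappa=\beta$, because $s(1-\mu)\le\beta$.

For feasible sequences in which experienced agents stay, $Q(n,w)$ equals the auxiliary total payoff plus a constant. By the proof of Proposition 1, the equilibrium behavior of inexperienced agents is therefore optimal in the auxiliary model. Let $B_t$ be its load. Since $X$ is a martingale,
$$L_t=\frac{B_t}{\mu m}+\sum_{j=1}^ts^jB_{t-j}+O(s^t).$$

The auxiliary supply curve contains a pair $(H(\beta)w^\circ,B^\circ)$ with $w^\circ=P(L^\circ)$ and $L^\circ=H(s)B^\circ$. Put
$$v_t=w_t-w^\circ,\qquad \eta_t=L^\circ-L_t,\qquad \chi_t=B^\circ-B_t,$$
with $\chi_t=0$ for $t<0$. Then $\eta_t=[H(sF^{-1})\chi]_t+O(s^t)$.

Apply Lemma 2 with $\gamma=1$. The dates $t\ge T$ contribute a bounded amount, so
$$\sup_T\ \sum_{t<T}\chi_t\Big[\frac{(1-\beta F)H(\beta F)}{1-b\beta F}\,v\Big]_t<\infty. \tag{10}$$

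*Step 2: the total load.* Put $g=1-\mu m$ in case (a) and $g=0$ in case (b). Then $0\le g\le b$. The operator in (10) equals $H(sF)\Phi(F)$ in case (a) and $bH(sF)\Phi(F)$ in case (b), where
$$\Phi(y)=\frac{(1-sy)(1-\beta gy)}{(1-b\beta y)(1-sgy)} .$$
All sequences are bounded, and the coefficients of $H(sF)$ decay geometrically. Transferring this operator to $\chi$ therefore changes the sum by a bounded amount. Hence
$$\sup_T\ \sum_{t<T}\eta_t[\Phi(F)v]_t<\infty. \tag{11}$$

*Step 3: the coefficients of $\Phi$.* Write $\Phi(y)=1-\sum_{j\ge1}K_jy^j$ and $\Phi(y)/(1-sy)=\sum_{j\ge0}\psi_jy^j$. Since $g\le b$, the series $(1-\beta gy)/(1-b\beta y)$ has nonnegative coefficients and constant term 1. So $\psi_j\ge(sg)^j$.

Multiplying $\sum_j\psi_jy^j$ by $1-b\beta y$ shows that $\psi_j-b\beta\psi_{j-1}=(s-\beta)g(sg)^{j-1}$ for $j\ge1$. Therefore
$$K_j=s\psi_{j-1}-\psi_j=(s-b\beta)\psi_{j-1}-(s-\beta)g(sg)^{j-1}\ge0 .$$
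Also $\Phi(1)>0$ and $\sum_jjK_j<\infty$.

*Step 4: convergence.* Define $G$ as in the proof of Theorem 1, with $L^\circ$ in place of $L^*$. By (6),
$$\eta_t[\Phi(F)v]_t=\Phi(1)\eta_tv_t+\sum_jK_j\eta_t(w_t-w_{t+j})\ge\Phi(1)\eta_tv_t+\sum_jK_j\big(G(w_t)-G(w_{t+j})\big).$$
Summed over $t<T$, the last term is bounded uniformly in $T$. By (11), the nonnegative numbers $\eta_tv_t$ are summable. Since $v_t=P(L^\circ-\eta_t)-P(L^\circ)$ and $P$ is continuous, $\eta_tv_t\to0$ implies $v_t\to0$. ■
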